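# The Cost of Eliminating K from Epistemic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2011, Truszczyński showed that adding the modal operator $K$ to normal logic programs has the same effect on complexity as adding disjunction. We show that the two extensions differ once atoms are counted. We consider translations that are correct for every set of input facts, and we count the atoms other than the inputs. Disjunction can be replaced by $K$ with linearly many atoms. In the other direction, the familiar method makes one copy of the program for each modal atom. We prove, without complexity assumptions, that this is optimal, including the leading constant. For every $\varepsilon>0$, large $n$ and polynomially bounded $m$, there is a polynomial-size non-disjunctive epistemic program with at most $n$ atoms and $m$ modal atoms such that every equivalent disjunctive program has at least $(1-\varepsilon)mn$ atoms or at least $2^{(1-\varepsilon)n}$ rules. For predicate programs with inputs of large arity, eliminating $K$ can force the arity of the other predicates to double. The bound $(1-\varepsilon)mn$ also holds for encodings of disjunctive epistemic programs by $\exists\forall\exists$ CNF formulas with at most $2^n$ clauses and a fixed polynomial number of quantified variables.

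## 1 Introduction

Gelfond proposed epistemic specifications in 1991 so that a program could refer to what holds in all of its answer sets [1]. Twenty years later, Truszczyński recast the formalism in a two-valued setting and determined its complexity [2]. For non-disjunctive epistemic programs, the existence of an epistemic stable model is $\Sigma_2^P$-complete, just as the existence of a stable model is for disjunctive programs [3]. With both $K$ and disjunction, it is $\Sigma_3^P$-complete.

These results imply that $K$ can be translated away, and several translations are in use. The manifold programs of Faber and Woltran [4], which motivated [2], contain one copy of a program for each atom whose status is to be determined. Bichler, Morak and Woltran translate epistemic programs into non-ground disjunctive programs, again guessing one interpretation for each epistemic literal [5]. Faber and Morak translate them into answer-set programs with quantifiers, which are passed to QBF solvers [6]. Copying turns $n$ atoms and $m$ modal atoms into about $mn$ atoms. Completeness results cannot tell whether this is necessary, since they ignore polynomial factors.

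We know of no earlier superlinear lower bound for this cost. The running-time bounds for epistemic programs in [7] concern treewidth and assume the exponential time hypothesis. The bound of Lifschitz and Razborov on translating programs into formulas is conditional and allows no new atoms [8]. The closest result is due to Zhang and Zhang, who show that some disjunctive programs have no normal translation with auxiliary symbols of suitably bounded arity [9]. There, the two formalisms also differ in complexity.

Our goal is to determine the cost exactly, for translations that work for all input facts. We first give upper bounds by standard techniques (Theorems 1 and 2). The main result, Theorem 3, says that in the worst case a disjunctive program must have nearly as many atoms as all the copies together, or nearly as many rules as there are possible worlds. Theorem 4 derives an exact bound on arities. Theorem 5 treats epistemic programs with disjunction.

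The proofs draw on ideas from circuit complexity. We argue top-down, as do Håstad, Jukna and Pudlák [10], and plant a solution in a random background, as does Rossman [11]. Lemma 2 adapts Razborov's encoding proof of the switching lemma [12]. The use of spread distributions, and of a maximal choice to obtain them, follows [13,14].

## 2 Epistemic Programs with Inputs

An example from [2] illustrates the setting. To find the edges that lie on all Hamiltonian cycles of a graph, one adds the rule $K\,hc(X,Y)\to critical(X,Y)$ to an encoding of Hamiltonian cycles. The graph is supplied separately, as facts. A translation of this program should work for every graph, and its search space is determined by the atoms that the facts do not fix.

We use the language of [2]. An *epistemic program* is a finite set of rules
$$E\land L_1\land\dots\land L_k\to A_1\lor\dots\lor A_l,$$
where the $A_i$ are atoms, the $L_i$ are literals, and $E$ is a conjunction of *modal atoms* $K\varphi$ and their negations, with $\varphi$ propositional. A program is *non-disjunctive* if always $l\le1$. A program without $K$ is a *disjunctive program*, and it is *normal* if always $l\le 1$.

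A nonempty family $\mathcal A$ of interpretations satisfies $K\varphi$ if all its members satisfy $\varphi$. The reduct $P^{\mathcal A}$ is obtained by deleting the rules whose premise $E$ fails in $\mathcal A$ and removing $E$ from the others. The family $\mathcal A$ is an *epistemic stable model* of $P$ if it equals the set of stable models [15] of $P^{\mathcal A}$. Using supported or classical models instead gives *epistemic supported models* and *epistemic models*.

For a set $\Phi$ of modal atoms, let $P_\Phi$ be the reduct formed by taking exactly the members of $\Phi$ to be true.

**Proposition 1** ([2]). *A program $P$ has an epistemic stable model if and only if, for some $\Phi$, the program $P_\Phi$ has a stable model and $\Phi$ consists of those modal atoms $K\varphi$ of $P$ for which $\varphi$ holds in all stable models of $P_\Phi$.*

**Definition 1.** A *program with inputs $I$* is a program in which the atoms of the finite set $I$ occur only in the literals $L_i$. Its other atoms are *working atoms*. For $D\subseteq I$, the program $P[D]$ is obtained by deleting the rules with an input literal false in $D$ and removing the input literals from the others. We say that $P$ *accepts* $D$ if $P[D]$ has an epistemic stable model. Two programs with inputs $I$ are *equivalent* if they accept the same sets.

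Acceptance amounts to consistency after adding $D$ as facts. In particular, a disjunctive program $\Pi$ accepts $D$ exactly when $\Pi[D]$ has a stable model. Equivalence requires no correspondence between models, and our lower bounds do not require the translation to be efficiently computable.

*Remark 1.* Some requirement of this kind is needed for an unconditional bound. If $\mathrm P=\mathrm{NP}$, a polynomial-time reduction that sees $D$ can solve the instance and output a program of constant size.

## 3 Translations

We use two standard tools. The first is splitting [16]: if no head atom of $\Pi_2$ occurs in $\Pi_1$, then the stable models of $\Pi_1\cup\Pi_2$ are obtained by choosing a stable model of $\Pi_1$, evaluating the atoms of $\Pi_1$ in $\Pi_2$, and adding a stable model of the result.

The second is saturation [3]. Let $\theta$ be a DNF and $V$ a set of its atoms. The program $\mathit{Sat}(V,\theta)$ contains $\neg sat\to\bot$ and the rules $v\lor v'$, $sat\to v$ and $sat\to v'$ for $v\in V$. For each term of $\theta$, it also contains a rule with head $sat$ whose body is that term, with $\neg v$ replaced by $v'$ for $v\in V$. Once the atoms of $\theta$ outside $V$ are evaluated, this program has a stable model exactly when $\forall V\,\theta$ is true.

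Replacing disjunction by $K$ is cheap.

**Theorem 1.** *Every disjunctive program $\Pi$ with $n$ working atoms is equivalent to a non-disjunctive epistemic program of linear size with $3n+1$ working atoms and $n+1$ modal atoms.*

Proof: Let $P$ consist of the following rules.

1. $Kx\to x$, for each working atom $x$.
2. $x\land\neg x''\to x'$, $\;x\land\neg x'\to x''$ and $x''\to less$, for each such $x$.
3. For each rule $\tau\land\bigwedge b_i\land\bigwedge\neg c_i\to\bigvee a_i$ of $\Pi$ with input part $\tau$, the constraints
$$\tau\land\bigwedge b_i\land\bigwedge\neg c_i\land\bigwedge\neg a_i\to\bot,\qquad \tau\land\bigwedge b_i'\land\bigwedge\neg c_i\land\bigwedge\neg a_i'\to\bot.$$
4. $\neg K\neg less\to\bot$.

A set $\Phi$ as in Proposition 1 must contain $K\neg less$. Take any $\Phi$ that does, and put $X=\{x\mid Kx\in\Phi\}$. If $X$ is not a model of $\Pi[D]$, then $P[D]_\Phi$ has no stable model. Otherwise its stable models correspond, through the atoms $x'$, to the models $Y\subseteq X$ of the Gelfond–Lifschitz reduct $\Pi[D]^X$, and $Y=X$ is one of these. Each stable model agrees with $X$ on the original atoms and contains $less$ exactly when $Y\ne X$. Thus $\Phi$ satisfies Proposition 1 exactly when $X$ is a stable model of $\Pi[D]$. □

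For the converse, we combine copying with saturation.

**Theorem 2.** *Let $P$ be a non-disjunctive epistemic program of size $S\geq 2$ with $n\ge1$ working atoms and modal atoms $K\varphi_1,\dots,K\varphi_m$, where each $\varphi_j$ is a clause. Then $P$ is equivalent to a disjunctive program of size $S^{O(1)}$ with $mn+O(m+n\log S)$ working atoms.*

Proof: The rules $\neg k_j\to k_j'$ and $\neg k_j'\to k_j$ guess $\Phi$. We add copies $0,\dots,m$ of $P$ with disjoint working atoms, in which each $K\varphi_j$ is replaced by $k_j$. To copy $j\ge1$ we add constraints making every literal of $\varphi_j$ false, and we then put $\neg k_j$ into all its bodies. This part has a stable model for the guess $\Phi$ exactly when $P[D]_\Phi$ has a stable model and each $\varphi_j$ with $K\varphi_j\notin\Phi$ fails in one.

It remains to exclude a stable model of $P[D]_\Phi$ that falsifies some $\varphi_j$ with $K\varphi_j\in\Phi$. A certificate for such a model consists of a set $W$ of working atoms, the index $j$, and a rule and a level in $\{1,\dots,n\}$ for each atom. It is valid if:

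- $k_j$ is true and $W$ falsifies $\varphi_j$;
- $W$ is a model of $P[D]_\Phi$;
- the rule of each $x\in W$ has head $x$ and a true body, whose positive working atoms have lower levels than $x$.

Certificates can be written with a set $V$ of $O(n\log S)$ bits. Each violation, including an index out of range, is described by the values of at most three indices and a conjunction of further literals. Hence invalidity is expressed by a DNF $\theta$ of size $S^{O(1)}$. We add $\mathit{Sat}(V,\theta)$. Correctness follows by splitting and Proposition 1. □

For programs of size polynomial in $n$ with $m/\log n\to\infty$, this translation uses $(1+o(1))mn$ working atoms.

## 4 The Lower Bound

We first describe what a disjunctive program can compute. A *representation* of a Boolean function on the subsets of $I$ is an expression for it of the form
$$\bigvee_{X\in\mathcal X}\ \bigwedge_{Y\in\mathcal Y_X}T_{X,Y},$$
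where each $T_{X,Y}$ is a DNF over $I$. The conjunctions are its *branches*, and the set of all terms occurring in it is its *pool*. We discard contradictory terms. We write $\tau^+$ and $\tau^-$ for the sets of atoms occurring positively and negatively in a term $\tau$. Logarithms are binary, and $[k]=\{1,\dots,k\}$.

**Lemma 1.** *Acceptance by a disjunctive program with $S$ rules and $N$ working atoms has a representation with $2^N$ branches, at most $S+2^N$ DNFs in each branch, and a pool of at most $S+2|I|$ terms.*

Proof: Split each rule into its input part, which is a term, and its working part. A set $X$ of working atoms is a stable model for the input $D$ exactly when two conditions hold. First, $D$ falsifies the input part of each rule whose working part $X$ violates. Each such requirement is a disjunction of literals. Second, for each $Y\subsetneq X$, the set $D$ satisfies the input part of some rule whose working part, reduced with respect to $X$, is violated by $Y$. Each such requirement is a disjunction of input parts. □

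The next two lemmas show that a narrow DNF is rarely switched from false to true by a well-spread random addition of atoms. Fix an integer $t\geq 1$ and a DNF $T$ whose terms are ordered and have at most $w$ literals each.

**Definition 2.** A set $B$ disjoint from $D$ is *removable* for $D$ if it can be partitioned into nonempty sets $A_1,\dots,A_t$ with the following property. For every $l$, the set $D\cup A_l\cup\dots\cup A_t$ satisfies $T$, and $A_l\subseteq\tau^+$ for the first term $\tau$ that it satisfies.

**Lemma 2.**

1. *For every set $E$ and every $j$, at most $(2w)^j$ sets $B\subseteq E$ of size $j$ are removable for $E\setminus B$.*
2. *Suppose that $D$ falsifies $T$ and that $U\subseteq I\setminus D$ contains no set removable for $D$. Then some $H\subseteq U$ with $|H|<tw$ meets $\tau^+$ for every term $\tau$ with $\tau^-\cap D=\emptyset$ and $\tau^+\subseteq D\cup U$.*

Proof: (1) List the elements of $A_1$, then those of $A_2$, and so on. Record each by its position in the corresponding term, with a bit saying whether it is the last element of its part. The first term satisfied by $E$ lets us decode $A_1$, the first term satisfied by $E\setminus A_1$ lets us decode $A_2$, and so on. There are at most $(2w)^j$ records.

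(2) Put $U_1=U$. Given $U_l$, let $\tau_l$ be the first term with $\tau_l^-\cap D=\emptyset$ and $\tau_l^+\subseteq D\cup U_l$. Put $A_l=\tau_l^+\setminus D$ and $U_{l+1}=U_l\setminus(\tau_l^+\cup\tau_l^-)$.

Suppose that $\tau_1,\dots,\tau_t$ all exist. The sets $A_l$ are disjoint, and they are nonempty because $D$ falsifies $T$. The set $D\cup A_l\cup\dots\cup A_t$ satisfies $\tau_l$, since the later parts avoid the atoms of $\tau_l$. Every term it satisfies was a candidate for $\tau_l$, so $\tau_l$ is the first. Thus $A_1\cup\dots\cup A_t$ is removable, a contradiction. So $\tau_l$ fails to exist for some $l\le t$, and $H=U\setminus U_l$ has the required property. □

**Definition 3.** Let $\rho=t^2w^3$. A set $D$ is *fragile* for $T$ if it falsifies $T$ and there is a probability distribution on the terms $\tau$ of $T$ with $\tau^-\cap D=\emptyset$ such that
$$\Pr[A\subseteq\tau^+\setminus D]\le\rho^{-|A|}\quad\text{for every }A\subseteq I.$$

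**Lemma 3.** *Let $t\ge8$ and $2\le b\le w$. If $D$ contains each atom of $I$ independently with probability $1/b$, then $D$ is fragile for $T$ with probability at most $2^{-t}$.*

Proof: Let $N_j(D)$ be the number of sets of size $j$ that are removable for $D$. It is zero for $j<t$.

Fix a fragile $D$. Draw $tw$ terms independently from its distribution, and let $U$ be the union of their sets $\tau^+\setminus D$. Two of these sets intersect with probability at most $w/\rho$, so all are disjoint with probability at least $1/2$. In that case no set of fewer than $tw$ atoms meets them all, and $U$ contains a removable set by Lemma 2(2). Also, $\Pr[B\subseteq U]\le(tw/\rho)^{|B|}$ for every $B$, as we see by summing over the ways to assign the elements of $B$ to the draws. Therefore
$$\tfrac12\le\sum_{j\ge t}N_j(D)\,(tw/\rho)^j .$$

Let $\mu$ be the distribution of $D$. For $B$ disjoint from $D$ we have $\mu(D)\le b^{|B|}\mu(D\cup B)$. Hence Lemma 2(1) gives $\sum_D\mu(D)N_j(D)\le(2wb)^j$. The fragile sets thus have measure at most
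$$2\sum_{j\ge t}\Big(\frac{2b}{tw}\Big)^j\le2\sum_{j\ge t}4^{-j}\le2^{-t}.\qquad\square$$

We now define the hard function, a variant of Andreev's function [17] with sparse linear forms in place of polynomial evaluation. Fix integers $g\ge5$ and $c\ge1$. Let $d$ be a sufficiently large multiple of $g$, and put
$$b=d^{2c+10},\qquad s=(8g^2+1)d,\qquad h=(1-2/g)d.$$
Choose a prime $q$ with $b^{4g^2}\le q\le2b^{4g^2}$, and let $\mathbb F$ be the field with $q$ elements.

**Lemma 4.** *There are linear forms $\lambda_1,\dots,\lambda_s$ on $\mathbb F^d$ such that any $h$ of them are linearly independent and each involves at most $k$ coordinates, where $k$ depends only on $g$.*

Proof: Choose the support of each form by $k$ independent uniform draws from $[d]$. For $1\le j\le h$, put $u=\lfloor(1+1/g)j\rfloor$, so that $j\le u\le2j$ and $u\le(1-1/g)d$. The probability that some $j$ supports cover at most $u$ coordinates is at most
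$$\binom sj\binom du\Big(\frac ud\Big)^{kj}\le\Big(54\,\frac sd\,\Big(\frac ud\Big)^{k-3}\Big)^j\le4^{-j}$$
for a suitable $k=k(g)$. So we can fix supports such that any $j\le h$ of them cover more than $(1+1/g)j$ coordinates.

Now choose the coefficients on these supports independently and uniformly. A fixed combination of $j\le h$ forms with nonzero scalars is uniform on the covered coordinates, so it vanishes with probability at most $q^{-(1+1/g)j}$. The probability that some such combination vanishes is at most $\sum_{j\ge1}(s/q^{1/g})^j<1$. □

Let $1\le m\le d^c$ and $I=[m]\times[s]\times\mathbb F$. The atoms with first component $i$ form *block* $i$. For $v\in\mathbb F^d$ and $W=(W_1,\dots,W_m)\in(\mathbb F^d)^m$, put
$$G_i(v)=\{(i,e,\lambda_e(v))\mid e\in[s]\},\qquad G(W)=\bigcup_{i\le m}G_i(W_i).$$
We define $f(D)=1$ if $G(W)\subseteq D$ for some $W$, and $f(D)=0$ otherwise.

**Proposition 2.** *Suppose that a representation of $f$ has at most $2^{d^c}$ DNFs in each branch and a pool of at most $q^{(1-4/g)d}$ terms. Then it has more than $q^{(1-4/g)md}$ branches.*

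Proof: Assume that $|\mathcal X|\le q^{(1-4/g)md}$. Put $w=d^2b$ and $t=d^{c+2}$, so that $\rho=b^4$. Let $T'_{X,Y}$ be $T_{X,Y}$ without its terms of more than $w$ literals.

*Step 1: choosing a background.* Let $Z\subseteq I$ contain each atom independently with probability $1/b$. Let $W$ be uniform and independent of $Z$. We claim that each of the following holds with probability $1-o(1)$ as $d\to\infty$.

- (a) $|G_i(v)\setminus Z|>d$ for all $i$ and $v$.
- (b) Every term $\tau$ of the pool that is satisfied by $Z\cup G(W)$ has at most $w$ literals, and $|\tau^+\cap G(W)|<h$.
- (c) No set $Z\cup R$ with $|R|\le ms$ is fragile for any $T'_{X,Y}$.

A fixed set of at most $s$ atoms has $s-d$ or more elements in $Z$ with probability at most
$$2^sb^{-(s-d)}\le2^s(2/q)^{2d}.\tag{1}$$
There are at most $mq^d$ sets $G_i(v)$, and $s=O(d)$. This proves (a).

For (b), fix for each term $\tau$ a set $\tau^*\subseteq\tau^+$ of size $\min(s,|\tau^+|)$, and consider three events.

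- $|\tau^*\cap G(W)|\ge h$. By Lemma 4, any $h$ given atoms lie in $G(W)$ with probability at most $q^{-h}$. So this event has probability at most $2^sq^{-h}$.
- $|\tau^*\cap Z|\ge s-d$. Its probability is bounded by (1).
- $|\tau^-|\ge w/2$ and $\tau^-\cap Z=\emptyset$. Its probability is at most $\exp(-d^2/2)$.

Summed over the pool, these probabilities are at most $2^{O(d)}q^{-2d/g}=o(1)$. If none of the events occurs and $Z\cup G(W)$ satisfies $\tau$, then $|\tau^*|<h+s-d<s$. Hence $\tau^*=\tau^+$, and $\tau$ has fewer than $s+w/2\le w$ literals. This proves (b).

For (c), note that $Z\cup R$ is distributed as $Z$ conditioned on $R\subseteq Z$. By Lemma 3, it is fragile for a given $T'_{X,Y}$ with probability at most $b^{|R|}2^{-t}$. The sum over all $X$, $Y$ and $R$ is at most
$$|\mathcal X|\,2^{d^c}(1+b|I|)^{ms}\,2^{-t}=2^{O(d^{c+1}\log d)-t}=o(1).$$

Fix $Z$ so that (a) and (c) hold, and (b) holds for at least half of all $W$. Each set $Z\cup G(W)$ satisfies some branch. So there are a branch $X$ and a family $\mathcal F$ containing at least a fraction $1/(2|\mathcal X|)$ of all tuples such that, for $W\in\mathcal F$, condition (b) holds and $Z\cup G(W)$ satisfies branch $X$.

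*Step 2: making the family spread.* Put $h_0=h-d/g$ and $r=\rho^g$, and note that $r\le q^{1/g}$. For a set $R$ contained in some $G(W)$, let $R_i$ be its part in block $i$, and define
$$\mathcal B(R)=\{W\mid R\subseteq G(W)\},\quad \delta(R)=\frac{|\mathcal F\cap\mathcal B(R)|}{|\mathcal B(R)|},\quad \|R\|=\sum_i\min(|R_i|,h_0).$$
Call $R$ a *pattern* if each block is either *open*, meaning $|R_i|\le h_0$, or *closed*, meaning $|R_i|=s$. Choose a pattern $R$ that maximizes $\delta(R)(r/q)^{\|R\|}$. The empty pattern shows that the maximum is at least $1/(2|\mathcal X|)$.

Some block of $R$ is open. Otherwise
$$2|\mathcal X|\ge(q/r)^{mh_0}\ge q^{(1-1/g)(1-3/g)md}>2q^{(1-4/g)md},$$
contrary to our assumption.

From now on, let $W$ be uniform in $\mathcal F\cap\mathcal B(R)$. We claim that
$$\Pr[A\subseteq G(W)]\le r^{-|A|}\quad\text{whenever }A\cap R=\emptyset\text{ and }|A|\le d/g.\tag{2}$$
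Call this probability $p$ and suppose that $p>0$. Then $A$ lies in the open blocks, and in each of them $R\cup A$ prescribes the values of at most $h$ distinct forms. By Lemma 4, $|\mathcal B(R\cup A)|=q^{-|A|}|\mathcal B(R)|$. Hence $\delta(R\cup A)=p\,q^{|A|}\delta(R)$.

Partition $\mathcal B(R\cup A)$ according to the sets $G_i(W_i)$ in the blocks where $R\cup A$ has more than $h_0$ atoms. Each class is $\mathcal B(R')$ for a pattern $R'$ with $\|R'\|\le\|R\|+|A|$. By averaging, one of these patterns has $\delta(R')\ge\delta(R\cup A)$. The maximality of $R$ gives $p\,q^{|A|}(r/q)^{|A|}\le1$, which is (2).

*Step 3: the contradiction.* Put $D=Z\cup R$. In an open block, $R$ has at most $h_0<d$ atoms, so $f(D)=0$ by (a). Hence $D$ falsifies $T_{X,Y}$ for some $Y$.

For each $W\in\mathcal F\cap\mathcal B(R)$, choose a term $\tau_W$ of $T_{X,Y}$ satisfied by $Z\cup G(W)$. By (b), it is a term of $T'_{X,Y}$. Since $D\subseteq Z\cup G(W)$, we have $\tau_W^-\cap D=\emptyset$. Moreover, $\tau_W^+\setminus D$ is a subset of $G(W)\setminus R$ with fewer than $d$ elements.

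So if $A\subseteq\tau_W^+\setminus D$ has positive probability, then $A\cap R=\emptyset$ and $|A|<d$. Apply (2) to a subset of $A$ of size $\min(|A|,d/g)\ge|A|/g$. This yields
$$\Pr[A\subseteq\tau_W^+\setminus D]\le r^{-|A|/g}=\rho^{-|A|}.$$
Thus $D$ is fragile for $T'_{X,Y}$, contradicting (c). □

It remains to express $f$ with few atoms. The operator $K$ makes this possible because all $m$ blocks can use the same atoms, in different worlds.

**Theorem 3.** *Fix $0<\varepsilon<1$ and an integer $c\ge1$. For all sufficiently large $n$ and all $1\le m\le n^c$, there is a non-disjunctive epistemic program $P$ of size $n^{O(1)}$, with at most $n$ working atoms and $m$ modal atoms, such that:*

1. *every disjunctive program equivalent to $P$ has at least $(1-\varepsilon)mn$ working atoms or at least $2^{(1-\varepsilon)n}$ rules;*
2. *$P$ is equivalent to a normal program of size $n^{O(1)}$ with at most $mn$ working atoms, and to a normal program with $m$ working atoms and at most $2^n$ rules.*

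*In $P$, the operator $K$ is applied only to clauses. The accepted sets are the same under epistemic stable models, epistemic supported models and epistemic models.*

Proof: We use the construction above with $g=\lceil9/\varepsilon\rceil$ and with $2c+5$ in place of $c$. Let $\ell$ be the least even number with $\binom{\ell}{\ell/2}\ge q$, so that $\ell=(1+o(1))\log q$. Let $d$ be the largest multiple of $g$ with $(d+1)\ell\le n$. Then $d\log q=(1-o(1))n$. For large $n$ we also have $n\le d^2$, and so $m\le d^{2c}$.

The working atoms form groups $0,\dots,d$ of $\ell$ atoms each. In every group, assign to the elements of $\mathbb F$ distinct subsets of size $\ell/2$, called their *codes*. Let $[\alpha=u]$ be the conjunction of $\ell$ literals saying that the true atoms of group $\alpha$ form the code of $u$. We regard $[m]$ as a subset of $\mathbb F$. The program $P$ has the following rules.

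- (P1) For each group, one constraint excluding each subset that is not a code.
- (P2) For each group, each code $C$ and each $x\in C$, the rule $\bigwedge_y\neg y\to x$, where $y$ ranges over the atoms of the group outside $C$.
- (P3) For each $i\in[m]$, each $e\in[s]$, and each assignment $v$ to the coordinates $\alpha$ involved in $\lambda_e$, the constraint
$$[0=i]\land\bigwedge_\alpha[\alpha=v_\alpha]\land\neg(i,e,\lambda_e(v))\to\bot.$$
- (P4) For each $i\in[m]$, the constraint $K\neg[0=i]\to\bot$, with $\neg[0=i]$ written as a clause.

The size is polynomial because $k$ is constant and $q$ is polynomial in $d$.

The models of (P1) and (P2) are the interpretations that choose one code in each group. As no code contains another, each of these models is stable and supported. When group $0$ has value $i\in[m]$ and the other groups encode $v$, the constraints (P3) say that $G_i(v)\subseteq D$. Finally, (P4) permits an epistemic model of any of the three kinds exactly when, for each $i\in[m]$, some remaining model satisfies $[0=i]$. So $P$ accepts $D$ exactly when $f(D)=1$.

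Suppose that an equivalent disjunctive program has $N<(1-\varepsilon)mn$ working atoms and $S<2^{(1-\varepsilon)n}$ rules. Since $4/g<\varepsilon/2$, for large $n$ we have
$$2^N\le q^{(1-4/g)md},\qquad S+2|I|\le q^{(1-4/g)d},\qquad S+2^N\le2^{d^{2c+5}}.$$
The representation from Lemma 1 then contradicts Proposition 2.

For the first normal program, take $m$ copies of (P1)–(P3) and constrain group $0$ of copy $i$ to have value $i$. For the second, take the rules $\bigwedge G_i(v)\to ok_i$ and $\neg ok_i\to\bot$ for all $i$ and $v$. There are at most $m(q^d+1)\le q^{d+1}\le2^n$ of them. □

*Remark 2.* Manifold programs use weak constraints, and the bound also covers normal programs with weak constraints on working atoms. Say that such a program accepts $D$ if some optimal stable model contains a designated atom. In Lemma 1, keep the branches $X$ containing that atom, and require also that no set $X'$ of lower cost be stable. A stable model $X'$ is certified by a list of at most $N$ rules deriving its atoms in order. For a given $X'$ and list, the certificate fails if a listed rule has a false input literal, or if a rule whose working part $X'$ violates has a true input part. This is a DNF over the same pool. Each branch gains at most $2^N(S+1)^N=2^{O(d^{2c+4})}$ DNFs, so Proposition 2 still applies.

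## 5 Modeling with Predicate Programs

We now consider function-free predicate programs. Input predicates do not occur in heads, and the other predicates are *working predicates*. An input is a finite set of facts, and programs are grounded over the constants of the program and the input.

We apply the rule for critical edges to propositional constraints. Variables are named by $a$-tuples of constants and listed in a predicate $var$. For $0\le j\le p$, a fact $con_j(\bar x_1,\dots,\bar x_p)$ forbids making the first $j$ of these variables true and the rest false. The program $\mathit{Crit}_{a,p}$ consists of the rules
$$\begin{gathered}
var(\bar X)\land\neg no(\bar X)\to yes(\bar X),\qquad var(\bar X)\land\neg yes(\bar X)\to no(\bar X),\\
con_j(\bar X_1,\dots,\bar X_p)\land\bigwedge_{l\le j}yes(\bar X_l)\land\bigwedge_{l>j}\neg yes(\bar X_l)\to\bot\qquad(0\le j\le p),\\
K\,yes(\bar X)\to critical(\bar X),\qquad critical(\bar X)\to\bot .
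\end{gathered}$$
It accepts exactly when the constraints are satisfiable and no variable is *critical*, that is, true in all their models. Its working predicates have arity $a$.

**Theorem 4.** *For every $a\ge1$ there is $p$ such that $\mathit{Crit}_{a,p}$ is equivalent to a normal program with working predicates of arity at most $2a$, but to no disjunctive program whose working predicates all have arity less than $2a$.*

Proof: For the upper bound, drop the last two rules. Add a copy of the remaining rules in which $yes$ and $no$ become new predicates $yes'$ and $no'$ with an extra first argument $\bar Y$, guarded by $var(\bar Y)$. Then add $yes'(\bar Y,\bar Y)\to\bot$.

For the lower bound, we encode the function $f$ with $g=5$, $c=2$ and $m=d$. Let $\beta=\lceil d^{1/(4a)}\rceil$. There is a constant $z$ with $q\le\beta^z$. We write each coordinate of $v\in\mathbb F^d$ with $z$ digits in base $\beta$, read modulo $q$. A digit is the number of true variables in a list $y_1,\dots,y_{\beta-1}$ subject to the constraints $y_{j+1}\land\neg y_j\to\bot$. Each value of a digit is then specified by at most two literals.

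We add variables $\mathit{off}_i$ for $i\in[m]$, and variables $o_e$ with constraints $o_e\to\bot$ for $e\in[s]$. For each $(i,e,u)\notin D$, consider every assignment of digits to the coordinates involved in $\lambda_e$ that gives $\lambda_e$ the value $u$. If $\sigma$ is the conjunction specifying these digits, we include
$$\neg\mathit{off}_i\land\neg o_e\land\sigma\to\bot.$$
This constraint determines $(i,e,u)$. By repeating literals, we give all constraints the constant length $p=2kz+2$.

Making all $\mathit{off}_i$ true and all other variables false gives a model. So only the variables $\mathit{off}_i$ can be critical. Moreover, $\mathit{off}_i$ is false in some model exactly when $G_i(v)\subseteq D$ for some $v$. Thus no variable is critical exactly when $f(D)=1$.

There are $O(d^{1+1/(4a)})$ variables, so $\nu=O(d^{(1+1/(4a))/a})$ constants suffice to name them. We declare all $a$-tuples to be variables, as the unused ones are unconstrained and not critical. Each possible input fact is now always present, always absent, or present exactly when one particular atom of $I$ is not in $D$.

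Suppose that an equivalent disjunctive program has working arity at most $2a-1$. Ground it and make these substitutions. The result is a disjunctive program with inputs $I$ that computes $f$. It has $d^{O(1)}$ rules, and its number of working atoms is
$$O(\nu^{2a-1})=O\big(d^{(1+1/(4a))(2-1/a)}\big)=o(d^2).$$
By Lemma 1, this contradicts Proposition 2. □

The case $a=1$ is akin to known results on the power of first-order quantifiers placed before monadic second-order prefixes [18,19].

## 6 Epistemic Programs with Disjunction

With disjunction, the problem is $\Sigma_3^P$-complete [2], and the natural targets are formulas $\exists X\forall Y\exists Z\,\psi$ with $\psi$ in CNF. Such a formula, with free variables $I$, *encodes* a program if it is true exactly on the accepted sets. We show that the outer block must still be large enough to hold nearly all the copies.

We use Håstad's switching lemma [20]. Suppose that each variable is independently left free with probability $p$, and otherwise receives a uniformly random truth value. Then a CNF of width at most $k$ fails to become equivalent to a DNF of width at most $w$ with probability at most $(5pk)^w$.

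**Theorem 5.** *Fix $0<\varepsilon<1$ and an integer $c\ge1$. For all sufficiently large $n$ and all $1\le m\le n^c$, there is an epistemic program $P$ of size $n^{O(1)}$, with at most $n$ working atoms and $m$ modal atoms, with the following property. Every encoding $\exists X\forall Y\exists Z\,\psi$ of $P$ with at most $2^n$ clauses and at most $n^{c+2}$ quantified variables has $|X|\ge(1-\varepsilon)mn$. Some such encoding has $|X|\le mn$.*

Proof: Put $t=n^{c+2}$ and $w=2t$. Let $q$ be the least power of two with $q\ge(tw)^{4/\varepsilon}$, and define $\ell$ from $q$ as before. Put
$$d=\lfloor(1-\varepsilon/4)n/\ell\rfloor,\qquad M=md,\qquad L=8wMq.$$
For all $i\in[m]$, $\alpha\in[d]$, $0\le v<q$ and $j\in[L]$, take a separate string of $\lceil60n\ln(4MqL)\rceil=O(n\log n)$ input atoms. Let $\pi(i,\alpha,v,j)$ be its parity, and define
$$F=\bigwedge_{i,\alpha}\ \bigvee_v\ \bigwedge_j\pi(i,\alpha,v,j).$$

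*The program.* We take the rules (P1), (P2) and (P4), with the values $0,\dots,q-1$ in place of $\mathbb F$. Let $i$ be the value of group $0$, and $v_\alpha$ that of group $\alpha$. Cut each input string into $J=\lfloor\varepsilon n/16\rfloor$ pieces of length $O(\log n)$. Let $V$ consist of bits naming $\alpha$ and $j$, and of bits $u_0,\dots,u_J$. Let $\theta$ say that at least one of the following holds:

- one of $i,\alpha,j$ is out of range;
- $u_0=1$ or $u_J=1$;
- for some $l$, the bit $u_{l-1}\oplus u_l$ differs from the parity of piece $l$ of the string $(i,\alpha,v_\alpha,j)$.

Each case is determined by $O(\log n)$ literals, so $\theta$ is a DNF of polynomial size. For $i\in[m]$, the formula $\forall V\theta$ says that $\pi(i,\alpha,v_\alpha,j)=1$ for all $\alpha$ and $j$. Adding $\mathit{Sat}(V,\theta)$ therefore gives a program $P$ that computes $F$. It has $(d+1)\ell+2J+O(\log n)\le n$ working atoms.

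For an encoding, let $X$ name one value $v$ for each pair $(i,\alpha)$, which takes $M\log q\le mn$ bits. Let $Y$ consist of $V$ and bits naming $i$, and rewrite $\theta$ in these variables. Let $Z$ name a term of $\theta$. The clauses say that this name is in range and that each literal of the named term holds.

*Removing the innermost block.* Now take any encoding within the stated limits. Each of the at most $2^t$ assignments to the quantified variables leaves a CNF over $I$. The clauses of all these CNFs come from one set of at most $2^n$ clauses.

First make each input false, true or free with probability $1/3$ each. Except with probability $2^n(2/3)^{2n}=o(1)$, this satisfies every non-tautological clause with more than $2n$ literals. Then apply the switching lemma with $p=1/(20n)$. Except with probability $2^t2^{-w}=o(1)$, all the CNFs become DNFs of width at most $w$. Each input stays free with probability $1/(60n)$, so with probability at least $3/4$ every string keeps a free atom.

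Fix an outcome with all these properties. Assign values to all but one free atom of each string, and negate the remaining atom if necessary. The quantifier $\exists Z$ only takes a disjunction of DNFs. We obtain a representation of
$$F'=\bigwedge_{\gamma\in[M]}\ \bigvee_{v}\ \bigwedge_{j\in[L]}z_{\gamma,v,j}$$
with $2^{|X|}$ branches and at most $2^t$ DNFs in all, each of width at most $w$.

*Choosing holes.* Call $(\gamma,v)$ a *cell* in *row* $\gamma$. In each cell, choose one of its $L$ atoms independently and uniformly as its *hole*. For a set $R$ of cells, let $D_R$ contain all atoms except the holes of the cells outside $R$. Then $F'(D_R)=1$ exactly when $R$ meets every row.

Fix one of the DNFs, a set $R$, and a set $\Gamma$ of $j$ cells outside $R$. The set $D_{R\cup\Gamma}$ does not depend on the holes of $\Gamma$. So, by Lemma 2(1), these holes form a set removable for $D_R$ with probability at most $(2w/L)^j$. Summing over $\Gamma$ and over $j\ge t$, we find that $D_R$ has a removable set with probability at most $\sum_{j\ge t}4^{-j}\le2\cdot4^{-t}$.

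There are at most $2^t$ DNFs, and at most $(Mq+1)^M=2^{o(t)}$ sets $R$ with $|R|\le M$. Hence we can fix the holes so that no such $D_R$ has a removable set for any of the DNFs.

*Counting.* A *transversal* is a set with exactly one cell in each row. Fix a branch, and let $\mathcal F$ consist of the transversals $W$ for which $D_W$ satisfies it. Let $R$ be a proper subset of a transversal. Then $F'(D_R)=0$, so $D_R$ falsifies some DNF of the branch. Apply Lemma 2(2), with $U$ the complement of $D_R$. It gives fewer than $tw$ cells outside $R$ such that every $W\in\mathcal F$ containing $R$ contains one of them.

By downward induction on $|R|$, at most $(tw)^{M-|R|}$ members of $\mathcal F$ contain $R$. In particular, $|\mathcal F|\le(tw)^M$. All $q^M$ transversals must be covered by branches, so for large $n$,
$$|X|\ge M\log\frac q{tw}\ge(1-\varepsilon/4)\,md\log q\ge(1-\varepsilon)mn.\qquad\square$$

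## 7 Discussion

The complexity results of [2] place $K$ and disjunction on the same level. Counting working atoms separates them. Disjunction can be replaced by $K$ with linearly many atoms. Replacing $K$ by disjunction can multiply the number of atoms by the number of modal atoms, even when nearly $2^n$ rules are allowed. The hard programs of Theorems 3 and 4 have no recursion through $K$ and express properties in NP. So the advantage appears already in the simplest kind of meta-reasoning.

The bounds have limitations. The degree of the polynomial bounding the size of our programs depends on $\varepsilon$ and $c$, and Theorem 4 uses input predicates of large arity. In particular, we do not know whether the program for critical edges of Hamiltonian cycles, whose input is a graph, requires working predicates of arity four once $K$ is removed. Our proofs also rely on rule bodies being conjunctions of literals. Whether aggregates over the input atoms can reduce the number of copies remains open.
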